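# The Kurtosis Sign Contrast under Dependent Interference: a Sharp Dimension-Free Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contrast of Phlypo, Zarzoso, Comon, D'Asseler and Lemahieu extracts a source whose kurtosis sign differs from that of all the others, provided the sources are mutually independent. We determine when independence among the interferers can be dropped, for real, noiseless, prewhitened mixtures and exact cumulants. Let the source have kurtosis $-a<0$ and be independent of an interference whose unit-variance combinations have kurtoses in $[b,B]$, with $b\ge0$. Global maximisation extracts the source for every such interference, in every dimension, if and only if
$$B-b\le\min\{2(1+\sqrt2)(a+b),\ (2+\sqrt5)(a+3b)\}.$$
For $b=0$ the transition is abrupt. Beyond the threshold there are high-dimensional mixtures in which all outputs of all global maximisers are nearly uncorrelated with the source. For two independent groups of opposite kurtosis signs, the largest ratio of kurtosis moduli that guarantees separation in all dimensions and at all scales is $3+2\sqrt2$.

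## 1 Introduction

Independent Component Analysis (ICA) recovers a source vector $x$ from an invertible linear mixture of its entries. We take $x$ real, with zero mean, identity covariance and finite fourth moments. After prewhitening, the separator output is
$$y=Qx,\qquad Q\text{ orthogonal}. \tag{1}$$
Write $\kappa(y_j)=\mathrm E y_j^4-3(\mathrm E y_j^2)^2$. Phlypo et al. [1] (see also [2]) proved that
$$\Psi(Q)=\sum_j\epsilon_j\,\kappa(y_j) \tag{2}$$
is a contrast when the sources are independent and the $\epsilon_j$ are their kurtosis signs. Its maximisers keep the two sign classes apart, so a source that is alone in its class appears at a known output.

For extraction, it is unnatural to require that the unwanted signals be independent of one another. The application announced in [1] is the extraction of atrial activity from the electrocardiogram, and cardiac activity is a standard example of a source with several dependent components [3]. One would like to assume only that the wanted source is independent of the rest, and that the rest has the opposite kurtosis sign in every direction.

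Related validity results for weighted sums of kurtoses [4, 5] assume mutual independence. The recent description of all local maxima of the $\ell_4$ norm on the orthogonal group [6] also corresponds to independent sources. For dependent sources, the principle that ICA separates independent groups goes back to Cardoso [3], and sufficient conditions are known for entropy criteria [7]. Other work treats particular kinds of dependence [8, 9]. Ribot, Seigal and Zwiernik [10] prove generic identifiability under pairwise mean independence, and observe that ICA criteria can fail in that model. We know of no earlier sharp condition for (2) that leaves the dependence arbitrary.

This paper gives such a condition in terms of the range of the kurtoses. Sufficiency follows from a sharp inequality for nonnegative quartic forms, proved in Appendix A. Necessity follows from an explicit Gaussian mixture, constructed in Appendix B.

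## 2 Methods

### 2.1 Source Extraction Model

Let $x=(x_0,x')$, where the source of interest $x_0$ is independent of the interference $x'\in\mathbb R^m$. The function $g(v)=\kappa(v^Tx')$ is a quartic form. We assume
$$\kappa(x_0)=-a<0,\qquad b|v|^4\le g(v)\le B|v|^4,\qquad 0\le b\le B. \tag{3}$$
Thus $a+b$ is the kurtosis gap, and we call $\Delta=B-b$ the spread. Since no kurtosis is below $-2$, we have $a\le2$. The contrast is
$$\Psi(Q)=\sum_{j=1}^m\kappa(y_j)-\kappa(y_0).$$
We say that $Q$ *extracts* the source if $y_0=\pm x_0$, and denote by $\Psi^*$ the largest value of $\Psi$ among extracting matrices.

### 2.2 Quartic Forms on Contractions

For a quartic form $h$ and an $m\times m$ matrix $V$ with rows $v_j$, put
$$\Phi_h(V)=\sum_jh(v_j),\qquad \Phi_h^*=\max_{R\in O(m)}\Phi_h(R).$$
Then $\Psi^*=a+\Phi_g^*$. If $Q$ does not extract, its interference block is a contraction that is not orthogonal. We therefore need to know by how much such a matrix can exceed $\Phi_g^*$. The answer involves the convex decreasing function
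$$\ell(\tau)=\sqrt{(1+\tau)^2+1}-(1+\tau),\qquad \ell_0=\ell(0)=\sqrt2-1,\qquad \ell_1=\ell(1)=\sqrt5-2 .$$

**Proposition 1.** *Let $h$ be a quartic form on $\mathbb R^m$ with $0\le h(v)\le|v|^4$. Let $z,u$ be unit vectors, and let $W$ have operator norm at most one, with $W^Tz=0$ and $Wu=0$. For $0\le c<1$, $s^2=1-c^2$ and $0\le\tau\le1$,*
$$\Phi_h(W+czu^T)-\tau s^2h(u)<\max_{R\in O(m)}\Phi_h\big(R(W+zu^T)\big)+\ell(\tau)s^2 . \tag{4}$$
*Consequently, every $V$ of operator norm at most one satisfies*
$$\Phi_h(V)\le\Phi_h^*+(\sqrt2-1)\big(m-\|V\|_F^2\big), \tag{5}$$
*strictly unless $V$ is orthogonal. No smaller constant makes (5) true in all dimensions.*

The form $h$ need not be convex or a sum of squares.

## 3 Results

**Performance Measure.** The source mean square error used in [1] equals $\mathrm{SMSE}(Q)=1-Q_{00}^2$ in our notation. Define the margins
$$\delta_0=2(a+b)-\ell_0\Delta,\qquad \delta_1=a+3b-\ell_1\Delta .$$
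Both are nonnegative exactly when
$$B-b\le\min\{2(1+\sqrt2)(a+b),\ (2+\sqrt5)(a+3b)\}. \tag{6}$$

**The Extraction Threshold.** The next two statements show that (6) is the exact dimension-free condition.

**Proposition 2.** *Under (3), every orthogonal $Q$ satisfies*
$$\Psi^*-\Psi(Q)\ge\min(\delta_0,\delta_1)\,\mathrm{SMSE}(Q).$$
*If (6) holds, equality included, every global maximiser of $\Psi$ extracts the source.*

**Proposition 3.** *Let $x_0$ be any standardised source of kurtosis $-a<0$, and let $0\le b\le B$ violate (6). For every sufficiently large $m$ there is an interference satisfying (3) such that no output of any global maximiser equals $\pm x_0$. Its law can be chosen as a finite mixture of centred nondegenerate Gaussians.*

**Complete Loss of the Source.** When only the sign and an upper bound are known for the interference kurtosis, the worst case passes directly from exact extraction to complete failure.

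**Proposition 4.** *Let $x_0$ be as above and $b=0$. If $B\le(2+\sqrt5)a$, every global maximiser extracts the source. If $B>(2+\sqrt5)a$, the interferences of Proposition 3 can be chosen so that all global maximisers satisfy*
$$\max_{0\le j\le m}|\mathrm E\,y_jx_0|\le Cm^{-1/8},$$
*where $C$ depends only on $a$ and $B$. In particular, their SMSE tends to one.*

**Dependence within Both Sign Classes.** Now let $x=(x_+,x_-)\in\mathbb R^p\times\mathbb R^q$ consist of two independent groups. Suppose that the unit-variance combinations of $x_+$ have kurtoses in $[b,B]$ and those of $x_-$ in $[-B,-b]$, with $b>0$. Use $p$ positive signs followed by $q$ negative signs in (2). The two off-diagonal blocks of $Q$ have the same squared Frobenius norm $L$, which is the power leaking from each group into the other's outputs.

**Proposition 5.** *If $B/b\le3+2\sqrt2$, every global maximiser has $L=0$, for all $p,q$. For each fixed larger ratio and all large $p=q=m$, there are bounds $b,B$ in that ratio, depending on $m$, and sources obeying them for which every global maximiser has $L\ge1-O(m^{-1/2})$.*

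## 4 Discussion

No threshold appears in [1] because independent interferers of positive kurtosis give a convex form $g$. Then $\Phi_g$ attains its maximum over the contractions at an extreme point, which is an orthogonal matrix. Our results show what remains when $g$ keeps its sign but may lose its convexity. In particular, the sign alone is not sufficient.

The two signs behave differently. The proof of Proposition 2 uses only inequalities between quartic forms, so it remains valid when all kurtoses and all signs in (2) are reversed. In that case one can always take $b=0$ and $B=2$. Hence a source of kurtosis at least $2(\sqrt5-2)\approx0.472$ is extracted from *every* independent interference with nonpositive kurtosis in all directions. By Proposition 4, no source of negative kurtosis has the corresponding guarantee.

The failures come from the criterion itself. In our examples, $\{\Psi>\Psi^*\}$ is a nonempty open set. An iteration that never lowers $\Psi$, such as exact pairwise maximisation, cannot approach extraction from that set. Yet the source is identifiable: $\kappa(y_0)\ge-aQ_{00}^4$, so global minimisation of the one-unit kurtosis criterion [11] finds it.

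Unequal weights, as in [5], also remove the failure. The fourth moment $g(v)+3|v|^4$ is always convex. In the notation of Appendix A.2, this gives $\Phi_g(V)\le\Phi_g^*+6s^2-3s^4\mu$. If $\kappa(y_0)$ is given weight $-w$ with $w>0$, that term loses at least $was^2$ relative to extraction. Thus any $w\ge6/a$ guarantees extraction under (3), whatever $B$ is.

Our examples need many sensors. For $a=1$, $b=0$, $B=10$, the estimates in Appendix B prove failure for $m\ge13000$. The thresholds are sharp uniformly in $m$, and we do not determine the best threshold for a fixed $m$. The positive results concern global maxima and do not establish convergence of the sweeps.

## 5 Conclusion

For a sub-Gaussian source, the kurtosis sign contrast tolerates arbitrary dependence among any number of interferers exactly in the region (6). When both sign classes are internally dependent and share a range of kurtosis moduli, the critical ratio is $3+2\sqrt2$. The exact region for two groups with different ranges remains open.

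## Appendix A. Proof of the Contrast Property

### A.1 The Inequalities of Proposition 1

For $\theta\in\mathbb R$ and $\rho>0$, let $\mathcal B(\theta,\rho)$ be the zero-mean law on the two roots of $\xi^2=\theta\xi+\rho$. Its first four moments are
$$0,\qquad\rho,\qquad\theta\rho,\qquad\rho^2+\theta^2\rho . \tag{7}$$

**Lemma 1.** *Given real numbers $p_{jk}$, $j\ne k$, put $\nu_k=\sum_{j\ne k}p_{jk}^2$. There is a finitely supported random vector $\eta$ with $\mathrm E\eta\eta^T=I$ and, for $j\neq k$,*
$$\mathrm E\eta_j^2\eta_k^2=1,\qquad \mathrm E\eta_j\eta_k^3=p_{jk},\qquad \mathrm E\eta_k^4=1+2\nu_k,$$
*whose fourth moments with three or four distinct indices vanish.*

*Proof.* Draw the entries in order, giving $\eta_k$ the conditional law $\mathcal B(2\sum_{j<k}p_{jk}\eta_j,1)$. They are uncorrelated and have unit variance.

In a monomial of degree four with largest index $k$, condition on the earlier entries. By (7), the mean is zero if $\eta_k$ occurs once. In the remaining cases, for $i,j<k$,
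$$\mathrm E\eta_i\eta_j\eta_k^2=\delta_{ij},\qquad \mathrm E\eta_j\eta_k^3=2p_{jk},\qquad \mathrm E\eta_k^4=1+4\sum_{j<k}p_{jk}^2 .$$
Now mix this law, with equal weights, with the law obtained by drawing in the reverse order. ∎

*Proof of (4).* Let $\Gamma$ be the maximum in (4). It bounds $\Phi_h(V)$ for every square $V$ with $V^TV=W^TW+uu^T$, since such a $V$ equals $R(W+zu^T)$ for some orthogonal $R$. We shall average over two families of such matrices.

Let $w_j$ be the rows of $W$, and let $T$ be the symmetric four-linear form with $T(v,v,v,v)=h(v)$. Put
$$t_j=z_j^2,\qquad \mu=\sum_jt_j^2,\qquad d_j=z_jw_j,\qquad F=\Phi_h(W),\qquad \gamma=h(u).$$
We have $\sum_jz_jw_j=0$. Also $WW^T\preceq I-zz^T$, so $|w_k|^2\le1-t_k$.

If $\mu=1$, then $z$ has a single nonzero entry and the corresponding row of $W$ vanishes. Hence $\Phi_h(W+czu^T)=F+c^4\gamma\le\Gamma$, which gives (4). Assume now that $\mu<1$.

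*First family.* Expansion gives
$$P(c):=\Phi_h(W+czu^T)=F+A_1c+A_2c^2+A_3c^3+\mu\gamma c^4,$$
where
$$A_2=6\sum_jT(d_j,d_j,u,u),\qquad A_3=4\sum_jt_jT(d_j,u,u,u).$$
Both $P(1)$ and $P(-1)$ are at most $\Gamma$.

*Second family.* Fix $k$, and consider the matrix with rows $u$ and $w_j+\xi z_jw_k$, $j\ne k$. Its matrix $V^TV$ is
$$uu^T+\sum_{j\ne k}w_jw_j^T+\big[(1-t_k)\xi^2-2z_k\xi\big]w_kw_k^T .$$
The bracket equals one if $\xi$ has law $\mathcal B\big(2z_k/(1-t_k),\,1/(1-t_k)\big)$. The resulting mean value $\Gamma_k$ of $\Phi_h$ is therefore at most $\Gamma$. By (7),
$$\mathrm E\xi^2=\frac1{1-t_k},\qquad \mathrm E\xi^3=\frac{2z_k}{(1-t_k)^2},\qquad \mathrm E\xi^4=\frac{1+3t_k}{(1-t_k)^3}.$$
Set $\pi_k=t_k(1-t_k)$, so that $\sum_k\pi_k=1-\mu$. Set $p_{jk}=t_j/(1-t_k)$, with $\nu_k$ as in Lemma 1. Expanding,
$$\begin{aligned}\pi_k(\Gamma_k-F)={}&\pi_k\big(\gamma-h(w_k)\big)+t_k(1+3t_k)\nu_kh(w_k)\\&+\sum_{j\ne k}\big[6T(d_j,d_j,d_k,d_k)+8p_{jk}T(d_j,d_k,d_k,d_k)\big].\end{aligned}$$

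Take $\eta$ from Lemma 1 and let $X=\sum_j\eta_jd_j$. Then
$$\beta:=\mathrm Eh(X)=\sum_k\sum_{j\ne k}\big[3T(d_j,d_j,d_k,d_k)+4p_{jk}T(d_j,d_k,d_k,d_k)\big]+\sum_k(1+2\nu_k)t_k^2h(w_k).$$
Comparing the two expressions gives
$$\sum_k\pi_k(\Gamma_k-F)=(1-\mu)\gamma+2\beta-D, \tag{8}$$
where
$$D=\sum_kt_k\big[1+t_k-(1-t_k)\nu_k\big]h(w_k)\le\sum_k\pi_k(1-t_k^2)<1-\mu .$$
Here we used $0\le h(w_k)\le(1-t_k)^2$.

*Averaging.* Write $\ell=\ell(\tau)<1/2$, and put
$$\lambda=\frac{\ell s^2}{1-\mu},\qquad \omega=(1-\ell)s^2 .$$
Give $P(\pm1)$ the weights $(1-\ell s^2\pm c)/2$, and give $\Gamma_k$ the weight $\lambda\pi_k$. These weights sum to one. They are nonnegative because $\ell s^2\le(1-c^2)/2\le1-c$.

Subtract $P(c)$ from this average. The terms $F$ and $A_1$ cancel, and (8) gives
$$\Gamma-P(c)+\ell s^2>2\lambda\beta+\omega A_2+cs^2A_3+\gamma s^2\big[\mu(1+c^2)+\ell(1-\mu)\big]. \tag{9}$$

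*Positivity.* Put $\zeta=\sum_jt_j\eta_j$, so that $\mathrm E\zeta X=\sum_jt_jd_j$ and $\mathrm E\zeta^2=\mu$. Given $\eta$, draw $\chi$ from $\mathcal B\big(cs^2\zeta/\omega,\ \omega/(2\lambda)\big)$. Since $h\ge0$, (7) yields
$$0\le2\lambda\,\mathrm Eh(X+\chi u)=2\lambda\beta+\omega A_2+cs^2A_3+\gamma s^2\Big[(1-\mu)\frac{(1-\ell)^2}{2\ell}+\frac{\mu c^2}{1-\ell}\Big].$$
The definition of $\ell$ gives $(1-\ell)^2/(2\ell)=\ell+\tau$. Substituting in (9),
$$\Gamma-P(c)+\ell s^2+\tau s^2\gamma>\gamma s^2\mu\Big[1+c^2+\tau-\frac{c^2}{1-\ell}\Big]\ge0,$$
because $1/(1-\ell)<2$. This is (4). ∎

*Proof of (5).* If $V$ has a singular value $c<1$, apply (4) with $\tau=0$ and the corresponding singular vectors. We obtain a matrix in which that singular value has become one and the others are unchanged, while $\Phi_h$ has dropped by less than $\ell_0(1-c^2)$. After at most $m$ steps the matrix is orthogonal, and the numbers $1-c^2$ add up to $m-\|V\|_F^2$. ∎

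The optimality of the constant is proved in B.1.

### A.2 Proof of Proposition 2

There is nothing to prove for an extracting $Q$. Otherwise, after changing the sign of $y_0$ if necessary,
$$Q=\begin{pmatrix}c&su^T\\-sz&V\end{pmatrix},\qquad 0\le c<1,\quad s=\sqrt{1-c^2},\quad |u|=|z|=1 .$$
Orthogonality gives $Vu=cz$, $V^Tz=cu$ and $V^TV=I-s^2uu^T$. Hence $W=V-czu^T$ satisfies the hypotheses of Proposition 1, and $W+zu^T$ is orthogonal.

Write $g=b|v|^4+\Delta h$ with $0\le h\le|v|^4$, and let $\mu=\sum_jz_j^4$. By independence,
$$\Psi(Q)=\Phi_g(V)-as^4\mu+ac^4-s^4g(u).$$
The rows of $V$ satisfy $\sum_j|v_j|^4=m-2s^2+s^4\mu$. Therefore
$$\Psi(Q)-\Psi^*=-2(a+b)s^2+(a-b)(1-\mu)s^4+\Delta\big[\Phi_h(V)-s^4h(u)-\Phi_h^*\big]. \tag{10}$$
Apply (4) with $\tau=s^2$:
$$\Psi(Q)-\Psi^*\le s^2\big[\Delta\ell(s^2)-2(a+b)+(a-b)(1-\mu)s^2\big], \tag{11}$$
with strict inequality if $\Delta>0$.

If $a<b$, the bracket in (11) is at most $-\delta_0$. If $a\ge b$, replacing $1-\mu$ by $1$ bounds it by a convex function of $s^2\in[0,1]$ with end values $-\delta_0$ and $-\delta_1$. Since $\mathrm{SMSE}=s^2$, the stated inequality follows.

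Under (6) we obtain $\Psi(Q)<\Psi^*$. For $\Delta>0$ this follows from the strictness of (11), and for $\Delta=0$ both margins are positive. ∎

### A.3 Sufficiency in Proposition 5

Write the cumulant forms of the groups as $\pm(b|v|^4+\Delta h_\pm)$, with $0\le h_\pm\le|v|^4$. Let $V_\pm$ be the diagonal blocks of $Q$, so that $L=p-\|V_+\|_F^2=q-\|V_-\|_F^2$. The best block diagonal value is
$$\Psi^*=b(p+q)+\Delta(\Phi^*_{h_+}+\Phi^*_{h_-}).$$
A row with diagonal-block part $v$ and off-diagonal part $v'$ contributes
$$b(1-2|v'|^2)+\Delta\big(h_\pm(v)-h_\mp(v')\big) \tag{12}$$
to $\Psi$. The numbers $|v'|^2$ sum to $2L$. Dropping the terms $-h_\mp(v')$ and applying (5) to both blocks gives
$$\Psi(Q)-\Psi^*\le(2\ell_0\Delta-4b)L, \tag{13}$$
strictly if $\Delta L>0$. The coefficient is nonpositive exactly when $B/b\le1+2/\ell_0=3+2\sqrt2$, and it is negative when $\Delta=0$. ∎

## Appendix B. Interferences Attaining the Bounds

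### B.1 The Quartic Form

Let $m\ge16$, $u=m^{-1/2}(1,\dots,1)^T$ and $\Pi=I-uu^T$. The rows $w_j$ of $\Pi$ are the vertices of a regular simplex. Put
$$N(v)=(u^Tv)^4+\sum_j(w_j^Tv)^4 .$$

**Lemma 2.** $\Phi_N^*\le m-4+15/\sqrt m$.

*Proof.* Fix an orthogonal matrix and put $\varepsilon=m^{-1/2}\le1/4$. For each row $v$, the squares of the $m+1$ numbers $u^Tv$, $w_j^Tv$ sum to one. Let $1-d$ be their largest modulus. Then $N(v)\le(1-d)^2$ and $N(v)\le(1-d)^4+(1-(1-d)^2)^2$. Hence
$$1-N(v)\ge d,\qquad 1-N(v)\ge2d(2-d)(1-d)^2\ge(4-10d)d . \tag{14}$$

Call $v$ *aligned* with $j$ if $|w_j^Tv|\ge1-\varepsilon$. Since $(1-\varepsilon)^2>1/2$, this index is unique and gives the largest modulus. By Bessel's inequality, no two rows are aligned with the same $j$, and at most one row has $|u^Tv|\ge1-\varepsilon$. Let $k$ rows be unaligned. By (14), they contribute at least $(k-1)\varepsilon$ to $\sum_v(1-N(v))$.

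Suppose $k<m$. The $m-k$ vectors $w_j$ that have an aligned row have Gram matrix $I-\mathbf 1\mathbf 1^T/m$. The matrix they form therefore has nuclear norm $m-k-1+\sqrt{k/m}$. The aligned rows are orthonormal, so duality of the nuclear and operator norms bounds the sum of their values $|w_j^Tv|$ by this number. Thus their deficits $d$ sum to at least $1-\varepsilon\sqrt k$. The same conclusion is trivial for $k=m$.

Using (14) again,
$$\sum_v(1-N(v))\ge(k-1)\varepsilon+(4-10\varepsilon)(1-\varepsilon\sqrt k)\ge4-11\varepsilon+\varepsilon(k-4\sqrt k)\ge4-15\varepsilon .\qquad∎$$

Given $\tau\in[0,1]$, choose $\phi\in(0,\pi/4)$ with $\tan2\phi=1+\tau$. Put $\sigma=\sin\phi$ and $r=\cos\phi-\sin\phi$. Since $2\sigma r=\sin2\phi+\cos2\phi-1$ and $r^2=1-\sin2\phi$,
$$2\sigma r-\tau r^2=\ell(\tau),\qquad 2\sigma r\le\ell_0 . \tag{15}$$
Define
$$K=\sigma\Pi-ruu^T=\sigma I-\cos\phi\;uu^T,\qquad h(v)=(v^TKv)^2+\cos^2\phi\sum_j(w_j^Tv)^4 . \tag{16}$$
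For a unit vector $v$ with $t=(u^Tv)^2$, we have $h(v)\le(\sigma-t\cos\phi)^2+(1-t)^2\cos^2\phi$. This bound is convex in $t$, with end values $1$ and $r^2$. Hence $0\le h\le|v|^4$. Also $h(u)=r^2$.

Expanding (16) gives $h=\sigma^2|v|^4-2\sigma(\sigma+r)|v|^2(u^Tv)^2+\cos^2\phi\,N$. By Lemma 2,
$$\Phi_h^*\le m\sigma^2-2\sigma(\sigma+r)+(m-4)\cos^2\phi+15/\sqrt m .$$
The rows $v_j$ of $\Pi+cuu^T$ satisfy $v_j^TKv_j=\sigma-(\sigma+rc^2)/m$ and $w_j^Tv_j=1-1/m$. Therefore
$$\Phi_h(\Pi+cuu^T)\ge m\sigma^2-2\sigma(\sigma+rc^2)+(m-4)\cos^2\phi .$$
Subtracting,
$$\Phi_h(\Pi+cuu^T)-\Phi_h^*\ge2\sigma r(1-c^2)-15/\sqrt m . \tag{17}$$
For $\tau=0$ and $c=0$, the right side tends to $\ell_0$, while $m-\|\Pi\|_F^2=1$. So the constant in (5) is optimal, which completes Proposition 1.

### B.2 Realisation by a Gaussian Mixture

**Lemma 3.** *If $b\ge0$ and $0<\ell_0\Delta<2(3+b)$, then $b|v|^4+\Delta h$, with $h$ as in (16), is the cumulant form of a finite mixture of centred nondegenerate Gaussians whose overall covariance is the identity.*

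*Proof.* Put $\rho=\Delta/(3+b)$ and $\vartheta=\sqrt{\rho\sigma r}$. By (15), $\vartheta<1$. Let $e=(1-\vartheta)/2$, and choose independent variables as follows:

- $\xi_0$ has mean zero and values $-\vartheta/\sigma$ and $\vartheta/r$;
- $\xi_1,\dots,\xi_m$ have mean zero and values $-e$ and $\rho/e$;
- $\alpha>0$ takes at most two values, with $\mathrm E\alpha=1$ and $\mathrm E\alpha^2=1+b/3$.

Every $\xi_j$ has variance $\rho$. Given these variables, let $x'$ be centred Gaussian with covariance
$$\Sigma=\alpha\Big(I+\xi_0K+\cos\phi\sum_{j=1}^m\xi_jw_jw_j^T\Big).$$
We have $I+\xi_0K\succeq(1-\vartheta)I$ and $\sum_jw_jw_j^T=\Pi$, so $\Sigma\succeq\alpha eI$. Moreover $\mathrm E\Sigma=I$, and
$$\mathrm E(v^Tx')^4=3\,\mathrm E(v^T\Sigma v)^2=(3+b)\big(|v|^4+\rho h(v)\big).$$
Subtracting $3|v|^4$ proves the claim. ∎

### B.3 Proof of Proposition 3

If $\ell_0\Delta\ge2(3+b)$, lower $B$ until $\ell_0\Delta=5+2b$. This only strengthens (3), and (6) still fails because $\delta_0=2a-5<0$. We may therefore assume that Lemma 3 applies.

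The function $f(\tau)=\Delta\ell(\tau)-2(a+b)+(a-b)\tau$ has $f(0)=-\delta_0$ and $f(1)=-\delta_1$. By continuity, $f(\tau)>0$ for some $\tau\in(0,1]$. Use the interference of Lemma 3 for this $\tau$, and take the matrix $Q$ of A.2 with
$$z=u,\qquad s^2=\tau,\qquad V=\Pi+cuu^T .$$
Here $\mu=1/m$. Equations (10), (15) and (17) give
$$\Psi(Q)-\Psi^*\ge\tau f(\tau)-\frac am-\frac{15\Delta}{\sqrt m}. \tag{18}$$
For large $m$ this is positive, so no global maximiser has $y_0=\pm x_0$.

A matrix with $y_j=\pm x_0$ for some $j\ge1$ has $s=\mu=1$. Its block $V$ consists of $m-1$ orthonormal rows and a zero row, so $\Phi_h(V)\le\Phi_h^*$. Then (10) gives $\Psi<\Psi^*$, and it is not a maximiser either. ∎

### B.4 Proof of Proposition 4

Since $\ell_0\le2\ell_1$, condition (6) with $b=0$ reduces to $B\le(2+\sqrt5)a$. The first assertion follows from Proposition 2.

Otherwise take $\Delta=\min(B,10)$ and $\tau=1$. Lemma 3 applies because $10\ell_0<6$. Also $\ell_1\Delta>a$, because $\ell_1B>a$ and $10\ell_1>2$.

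Convexity and $\ell_0\le2\ell_1$ give $\ell(s^2)\le\ell_1(2-s^2)$. Thus (11) implies
$$\Psi(Q)-\Psi^*\le(\ell_1\Delta-a)(1-Q_{00}^4)-a\sum_{j\ge1}Q_{j0}^4,$$
and this also holds for extracting matrices. Comparing with (18), every global maximiser satisfies
$$(\ell_1\Delta-a)Q_{00}^4+a\sum_{j\ge1}Q_{j0}^4\le\frac am+\frac{15\Delta}{\sqrt m}.$$
Since $Q_{j0}=\mathrm E\,y_jx_0$, the result follows. ∎

### B.5 Sharpness in Proposition 5

Fix $b,B$ with $2\ell_0\Delta>4b$. Take $h_+=h_-=h$ from (16) with $\tau=0$, and consider the orthogonal matrix
$$Q=\begin{pmatrix}\Pi&uu^T\\uu^T&\Pi\end{pmatrix}.$$
It has $L=1$, and the off-diagonal part $v'$ of each row satisfies $h(v')\le m^{-2}$. By (12) and (17),
$$\Psi(Q)-\Psi^*\ge2\ell_0\Delta-4b-32\Delta/\sqrt m .$$
By (13), every global maximiser therefore has
$$L\ge1-\frac{32\Delta}{(2\ell_0\Delta-4b)\sqrt m}.$$

This conclusion is unchanged if both cumulant forms are multiplied by the same $\varepsilon>0$. It remains to show that, for any quartic form $G$ and all small $\varepsilon$, the form $\varepsilon G$ is the cumulant form of a standardised vector.

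The Gram matrix of the monomials of degree at most four on the unit ball is invertible. Hence there is a polynomial $\psi$ whose moments on the ball vanish in orders zero to three and satisfy
$$\int_{|x|\le1}(v^Tx)^4\psi(x)\,dx=G(v).$$
Add $\varepsilon\psi\mathbf 1_{|x|\le1}$ to the standard Gaussian density. For small $\varepsilon$ the result is a probability density with zero mean, identity covariance and cumulant form $\varepsilon G$. Taking $G=\pm(b|v|^4+\Delta h)$ for the two independent groups completes the proof. ∎
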